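# Moving Pointsets of Low Discrepancy for Families of Positive Densities

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 65C10; 11K38; 65M75.
Keywords: Random Number Generation; Discrepancy; Inversion Principle; Particle Methods.

**Abstract**

On the real line the inversion principle moves a pointset along with a parameter dependent density and leaves its discrepancy unchanged. This paper treats the same task in $d$ dimensions, for densities on the torus which are bounded above and away from zero and are transported by a bounded velocity field.

It is shown that $N$ points, whose velocities differ from the given field by at most $\eta\le 1$, can keep a discrepancy $O(\log^{d+1}(N+T)/(\eta N))$ on the whole parameter interval $[0,T]$. No smoothness is required. For smooth flows with shear, fixed $T$ and $N^{-2/(2d+3)}\le\eta\le1$, the best possible discrepancy is $1/(N\sqrt\eta)$ up to logarithmic factors. Exact transport by such a flow therefore loses a power of $N$, whatever the initial points are. An example shows that for $d\ge3$ the positive lower bound on the density cannot be dropped.

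**Zusammenfassung**

Betrachtet werden Dichten auf dem $d$–dimensionalen Torus, die zwischen positiven Konstanten liegen und von einem beschränkten Geschwindigkeitsfeld transportiert werden. Erlaubt man einen Geschwindigkeitsfehler $\eta\le1$, so können $N$ Punkte auf ganz $[0,T]$ die Diskrepanz $O(\log^{d+1}(N+T)/(\eta N))$ einhalten. Für glatte Strömungen mit Scherung, festes $T$ und $N^{-2/(2d+3)}\le\eta\le1$ ist die optimale Ordnung bis auf Logarithmen $1/(N\sqrt\eta)$. Für $d\ge3$ ist die untere Schranke an die Dichte nicht entbehrlich.

## 1 Introduction

Monte–Carlo computations often need $f$–distributed pointsets for a whole family of densities $f(x;t)$. One would like to generate a single pointset and move it as $t$ changes. Struckmeier [15] studied this on the real line. There the solutions of $F(x;t)=u$, with $F$ the distribution function, have the same discrepancy for every $t$. They move with the velocity $-\partial_tF/f$, whose value at $t=0$ is the coefficient of his first order expansion.

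A simple example shows what changes in two dimensions. Let

$$f(x;t)=1+t\cos2\pi x_1\cos2\pi x_2,\qquad 0\le t\le\tfrac12. \tag{1}$$

Inversion of the conditional distribution functions gives

$$x_2=u_2,\qquad x_1+\frac{t}{2\pi}\sin2\pi x_1\cos2\pi x_2=u_1,$$

so that the points follow the velocity field

$$v(x,t)=\Big(-\frac{\sin2\pi x_1\cos2\pi x_2}{2\pi f(x;t)},\,0\Big).$$

This field does not map boxes to boxes. We shall see that, however $N$ initial points are chosen, their discrepancy is at least $cN^{-6/7}$ for some $t$.

Now allow the velocity of each point to differ from $v$ by at most $\eta$. The expansion

$$x(t)=x(0)+t\,v(x(0),0)+O(\eta t+t^2)$$

is hardly affected. But already for $\eta=1/\log N$ there are points whose discrepancy is $O(\log^4N/N)$ for all $t$ simultaneously.

The general results are as follows. The first two concern densities on the torus which lie between two positive constants.

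1) For every bounded measurable velocity field transporting the densities, a velocity error $\eta\le 1$ suffices for the discrepancy $O(\log^{d+1}(N+T)/(\eta N))$ on $[0,T]$ (Theorem 3). Corollary 1 gives a version on the unit cube.

2) For a $C^1$ field with shear, a Lipschitz initial density and fixed $T$, the optimal discrepancy is $1/(N\sqrt\eta)$ up to logarithms, provided $N^{-2/(2d+3)}\le\eta\le 1$ (Theorems 4 and 5).

3) If $d\ge3$ and the density may vanish, a loss of $N^{1/10}$ can be unavoidable for all pointsets of bounded speed (Theorem 6).

**Remark 1** For a single density much is known. The transformation of Hlawka and Mück [12] guarantees, under regularity assumptions, the $d$–th root of the original discrepancy. Every probability measure on the cube admits $N$ points of discrepancy $O(\log^{d-1/2}N/N)$ [1], and $O(\log N/N)$ in the plane [13]. These existence results do not relate the pointsets for different $t$.

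For points on polynomial trajectories, De Carufel et al. [7] bound the combinatorial discrepancy for halfspaces by a power of $N$. Ameres [3] discusses, with numerical tests, whether volume preserving flows retain low discrepancy. Velocity corrections for particles are analysed in the Wasserstein distance in [8]. We know of no earlier bound $N^{-1+o(1)}$ which holds uniformly along a general flow.

Section 2 collects notations and tools. Section 3 contains the two constructions and Section 4 the lower bound. We close with the example of a vanishing density.

## 2 Basic Notations

<u>Discrepancy</u>

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. A *box* is a product of $d$ arcs. Coordinates carry lower indices and points upper indices.

**Definition 1** *The discrepancy of a probability measure $\nu$ with respect to a density $f$ is*

$$D(f,\nu)=\sup_{B\text{ box}}\Big|\nu(B)-\int_Bf\,dx\Big|.$$

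This agrees with the star discrepancy up to a factor depending on $d$. For $N$ equally weighted points it is at least $1/N$.

**Remark 2** Given $A>0$ and a grid of mesh $\delta$, every box $B$ lies between two grid boxes $B^-\subset B\subset B^+$, the first possibly empty, with the following properties. The $A\delta$–neighbourhood of $B^-$ is contained in $B$, that of $B$ is contained in $B^+$, and $B^+\setminus B^-$ has volume $O(\delta)$.

For $k\in\mathbb Z^d$ put $r(k)=\prod_l\max(1,|k_l|)$. Every box satisfies $|\hat 1_B(k)|\le1/r(k)$. For $m\ge1$ we have the standard estimates

$$\#\{k:r(k)\le m\}\le Cm\log^{d-1}(2m),\qquad \sum_{r(k)>m}r(k)^{-2}\le \frac{C\log^{d-1}(2m)}{m}. \tag{2}$$

<u>Flows</u>

**Definition 2** *A flow is a pair $(f,v)$ of Borel functions on $\mathbb T^d\times[0,T]$ such that the $f_t=f(\cdot\,;t)$ are probability densities, weakly continuous in $t$, the vector field $v$ is bounded, and*

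$$\partial_tf+\operatorname{div}(fv)=0$$

*in the sense of distributions. It is called $\kappa$–bounded if $\kappa^{-1}\le f\le\kappa$ and $|v|\le\kappa$ everywhere.*

**Definition 3** *A Lipschitz curve $x:[0,T]\to\mathbb T^d$ has defect at most $\eta$ if $|\dot x(t)-v(x(t),t)|\le\eta$ for almost all $t$. We put*

$$D_N(\eta)=\inf\ \sup_{0\le t\le T}D(f_t,\mu_N^t),\qquad \mu_N^t=\frac1N\sum_{i=1}^N\delta_{x^i(t)},$$

*where the infimum is taken over all curves $x^1,\dots,x^N$ of defect at most $\eta$.*

Throughout, $N\ge3$ and $\Lambda=\log(N+T)$. Positive constants $c,C$ never depend on $N$ or $\eta$.

**Theorem 1** (superposition principle, [2, Theorem 8.2.1]) *For every flow there is a random curve $X$ of defect $0$ such that $X(t)$ has the density $f_t$ for every $t$.*

The reference treats Euclidean space. The statement for the torus follows by embedding it in $\mathbb R^{2d}$.

<u>Sums of random vectors</u>

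We use Bernstein's inequality in the following form. A sum of $n$ independent centred random variables, bounded by $b$ and with variances at most $s^2$, exceeds $C(s\sqrt{nu}+bu)$ in modulus with probability at most $2e^{-u}$.

**Theorem 2** (Banaszczyk [4]) *Let $z_1,\dots,z_n$ be vectors of norm at most $A$ in a real Hilbert space, and let $M\ge2$ linear functionals of norm at most $1$ be given. Then there are signs such that $|\lambda(\sum\pm z_\alpha)|\le CA\sqrt{\log M}$ for each of these functionals $\lambda$, with an absolute constant $C$.*

This is the case of Banaszczyk's theorem in which the convex set is an intersection of $M$ slabs. Repeated halving, as in Beck's transference argument (see [1]), gives the following version.

**Lemma 1** *Let $Z_1,\dots,Z_n$ be centred random vectors with $\|Z_\alpha\|\le A$, and let functionals be given as in Theorem 2. Then one can choose a value $z_\alpha$ of each $Z_\alpha$ such that $|\lambda(\sum z_\alpha)|\le CA\sqrt{\log M}$ for all of them.*

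**Proof**
By the law of large numbers there are, for large $s$, lists of $2^s$ values of each $Z_\alpha$ such that every functional has modulus at most $A$ at the sum of the list averages. Split each list into pairs $(z,z')$ and keep one member of each pair. The sum of the averages changes by $2^{-s}\sum\pm(z-z')$, with signs of our choice. By Theorem 2 we can keep the change of every functional below $C2^{-s}A\sqrt{\log M}$. Repeat this until each list has one element. The errors form a geometric series. ■

## 3 Corrected Flows

**Theorem 3** *For every $\kappa$–bounded flow and $0<\eta\le1$,*

$$D_N(\eta)\le C\,\frac{\log^{d+1}(N+T)}{\eta N},$$

*where $C$ depends only on $d$ and $\kappa$.*

We sample half of the curves independently. The low frequency part of their error solves a continuity equation with a small flux. Subtracting it from $f$ therefore gives another flow, with nearly the same velocity. From this flow we sample the next quarter of the curves, and so on. For static points, corrections of random samples appear in Dwivedi et al. [9], who use feedback on Haar coefficients, and in Smirnov and Vershynin [14].

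**Proof**
One stage of the construction is described by the following lemma.

**Lemma 2** *Let $(g,w)$ be a $2\kappa$–bounded flow, $n\le N$ and $1\le m\le N$. There are curves $x^1,\dots,x^n$ with $\dot x^i=w(x^i,t)$ almost everywhere, and continuous functions $\theta$ and $G$ with $\partial_t\theta+\operatorname{div}G=0$ and $\int\theta_t\,dx=0$, such that*

$$|\theta|+|G|\le C\big(\sqrt{nm\Lambda^d}+m\Lambda^d\big) \tag{3}$$

*and, for all boxes $B$ and all $t$,*

$$\Big|\sum_{i=1}^n1_B(x^i(t))-\int_B(ng_t+\theta_t)\,dx\Big|\le C\big(\sqrt{n\Lambda^d/m}+\Lambda^d\big). \tag{4}$$

**Proof**
Let $q(x)=\sum_{r(k)\le m}e^{2\pi ik\cdot x}$ and $\psi_B=1_B-q*1_B$. The kernel $q$ is real and even, with $\int q=1$ and $\|\nabla q\|_\infty\le CN^{d+1}$. Moreover

$$\|q\|_\infty=\|q\|_2^2\le Cm\Lambda^{d-1},\qquad\|\psi_B\|_2^2\le C\Lambda^{d-1}/m,\qquad\|\psi_B\|_\infty\le C\Lambda^{d-1}. \tag{5}$$

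The first two bounds follow from (2). For the third, sum first over $k_d$. This gives a symmetric partial Fourier sum of the indicator of an arc, which is bounded by an absolute constant. The sum over the other indices contributes $C\Lambda^{d-1}$.

Let $X$ be the random curve of Theorem 1 for $(g,w)$, extended by $X(s)=X(0)$ for $s<0$. With $\tau=N^{-d-2}$ define

$$\Theta(x,t)=\frac1\tau\int_{t-\tau}^tq(x-X(s))\,ds,\qquad \Psi(x,t)=\frac1\tau\int_{t-\tau}^t\dot X(s)\,q(x-X(s))\,ds.$$

Then $\partial_t\Theta+\operatorname{div}\Psi=0$ and $\int\Theta\,dx=1$. Take independent copies $x^1,\dots,x^n$ of $X$, with associated functions $\Theta^i,\Psi^i$, and put

$$\theta=\sum_i(\Theta^i-\mathbb E\Theta),\qquad G=\sum_i(\Psi^i-\mathbb E\Psi).$$

Fix $(x,t)$. By (5), Jensen's inequality and $g\le2\kappa$, both the moduli and the variances of the summands are at most $Cm\Lambda^{d-1}$. The functions $\theta,G$ have Lipschitz constants at most $e^{C\Lambda}$ in $(x,t)$. Hence it is enough to prove (3) on a net of $e^{C\Lambda}$ points. Bernstein's inequality, with $u$ a large multiple of $\Lambda$, shows that (3) holds with probability at least $3/4$.

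Next, $\int_B\Theta(x,t)\,dx$ differs from $(q*1_B)(X(t))$ by at most $C\tau\|\nabla q\|_\infty\le C/N$. The left side of (4) is therefore $|S(B,t)|+O(1)$, where

$$S(B,t)=\sum_i\big(\psi_B(x^i(t))-\mathbb E\psi_B(X(t))\big).$$

There are at most $e^{C\Lambda}$ boxes and times on the grid of mesh $\tau$. By (5) and Bernstein's inequality, $S$ obeys the bound in (4) for all of them with probability at least $3/4$.

For general $(B,t)$ take the nearest grid time $t'$. Remark 2 gives grid boxes with

$$1_{B^-}(X(t'))\le1_B(X(t))\le1_{B^+}(X(t')).$$

The expectations of these three terms differ by $O(\tau)$. The corresponding terms convolved with $q$ differ by $O(1/N)$. Thus $S(B^-,t')-C\le S(B,t)\le S(B^+,t')+C$, and (4) follows. ■

We return to the theorem. Put $n_*=\Lambda^d/(\gamma\eta^2)$, with $\gamma=\gamma(d,\kappa)\le1$ to be chosen. Split $N=n_1+\dots+n_J$ as follows. As long as more than $2n_*$ points remain, take half of them, rounded up. Then take all the rest. This gives

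$$J\le C\Lambda,\qquad n_J\le2n_*,\qquad n_*\le n_j\le3n_{j+1}\quad(j<J).$$

Put $m_j=n_j/n_*$ for $j<J$ and $m_J=1$.

Start with $(g^{(1)},w^{(1)})=(f,v)$. At stage $j$ apply Lemma 2 to $(g^{(j)},w^{(j)})$ with the parameters $n_j,m_j$. If $j<J$, define the next pair by

$$g^{(j+1)}=f-\frac{\theta^{(j)}}{n_{j+1}},\qquad g^{(j+1)}w^{(j+1)}=fv-\frac{G^{(j)}}{n_{j+1}}. \tag{6}$$

It solves the continuity equation and has mass one. By (3),

$$|\theta^{(j)}|+|G^{(j)}|\le C\sqrt\gamma\,\eta\,n_{j+1},$$

and by (6),

$$w^{(j+1)}-v=\frac{v\theta^{(j)}-G^{(j)}}{n_{j+1}\,g^{(j+1)}}.$$

For small $\gamma$ the new pair is therefore a $2\kappa$–bounded flow with $|w^{(j+1)}-v|\le\eta$ everywhere. So the construction continues, and all $N$ curves have defect at most $\eta$.

By (6),

$$\sum_{j=1}^J\big(n_jg^{(j)}+\theta^{(j)}\big)=Nf+\theta^{(J)}.$$

At every stage the right side of (4) is at most $C\Lambda^d/\eta$. By (3) the same bound holds for $|\theta^{(J)}|$. Summing over the stages gives $ND(f_t,\mu_N^t)\le C\Lambda^{d+1}/\eta$ for all $t$. ■

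The result can be stated on the unit cube without a velocity field. Let $W_\infty(f,g)$ be the smallest $a$ for which random points with densities $f$ and $g$ can be coupled at distance at most $a$.

**Corollary 1** *Let $f_t$, $0\le t\le T$, be a Borel family of probability densities on $[0,1]^d$ with $\kappa^{-1}\le f_t\le\kappa$ and $W_\infty(f_s,f_t)\le|s-t|$. For $0<\eta\le1$ there are $N$ curves in the cube with Lipschitz constant at most $1+\eta$ such that*

$$D(f_t,\mu_N^t)\le C(d,\kappa)\,\frac{\log^{d+1}(N+T)}{\eta N}\qquad\text{for all }t.$$

**Proof**
Glue optimal couplings along a partition of $[0,T]$ and interpolate linearly. Refining the partition and using compactness, we get a random $1$–Lipschitz curve $X$ with marginals $f_t$. With independent random signs, $Y=\frac12(\pm X_1,\dots,\pm X_d)$ is a random curve in $\mathbb T^d$. Its densities and the field $v(y,t)=\mathbb E(\dot Y(t)\mid Y(t)=y)$ form a $\kappa$–bounded flow with $|v|\le1/2$.

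Apply Theorem 3 with defect $\eta/2$ and map the curves back by $y_l\mapsto2\operatorname{dist}(y_l,\mathbb Z)$. The preimage of a product of intervals consists of at most $2^d$ disjoint boxes. ■

**Remark 3** If pointsets of speed at most $V$ have discrepancies tending to zero, passing to the limit gives $W_\infty(f_s,f_t)\le V|s-t|$. Thus, for densities as in Corollary 1, the rate $N^{-1+o(1)}$ requires asymptotically no more speed than mere convergence.

For Lipschitz flows the dependence on $\eta$ can be improved.

**Theorem 4** *Let $(f,v)$ be a $\kappa$–bounded flow with $f_0$ and $v$ Lipschitz. Then for $0<\eta\le1$*

$$D_N(\eta)\le C\,\frac{\log^{d+3/2}N}{N\sqrt\eta},$$

*where $C$ depends on the flow and on $T$.*

We add slow random displacements on all dyadic scales and then fix their values by Lemma 1. The displacements are modelled on the unpredictable paths of Benjamini, Pemantle and Peres [5] and of Häggström and Mossel [11].

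**Proof**
*Random curves.* The successive conditional distribution functions of $f_0$ define a triangular Lipschitz map of the torus with diagonal derivatives at least $\kappa^{-2}$. It is therefore bi–Lipschitz, and it carries $f_0$ to the uniform distribution. Compose its inverse with the flow of $v$. We get uniformly bi–Lipschitz maps $\Phi_t$ which carry the uniform distribution to $f_t$ and satisfy $\partial_t\Phi_t=v(\Phi_t,t)$.

Put $J=\lceil\log_2N\rceil$, $h_j=2^{-j}$ and $\tau_j=C_1Jh_j/\eta$. Let $\xi_0$ be uniform on $\mathbb T^d$. For $1\le j\le J$ let $\xi_j(t)$ interpolate linearly between random values, called nodes, at the times $0,\tau_j,2\tau_j,\dots$ The nodes of level $j$ are uniform in $[0,h_j]^d$. We regard $\xi_0$ as the node of level $0$, and all nodes are independent. Define

$$X(t)=\Phi_t\big(\xi_0+\xi_1(t)+\dots+\xi_J(t)\big).$$

Then $X(t)$ has the density $f_t$. The argument of $\Phi_t$ has speed at most $\sqrt d\,\eta/C_1$, so $X$ has defect at most $\eta$ if $C_1$ is large.

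Suppose the nodes of the levels $0,\dots,j$ are fixed, where $j<J$. The sum of the remaining terms lies in a cube of side $h_j$. Its density is at most $Ch_j^{-d}$, because some node of level $j+1$ enters with weight at least $1/2$. Since $\Phi_t$ is bi–Lipschitz,

$$\text{each coordinate of }X(t)\text{ has a conditional density at most }C/h_j. \tag{7}$$

By averaging, (7) also holds if only some of these nodes are fixed.

*A Hilbert space.* Write $|k|=\max_l|k_l|$. Consider families $z=(z_k)_{0<|k|\le N^3}$ of complex functions in $H^1(0,T)$, with the norm

$$\|z\|^2=\int_0^T\sum_k\frac{|k|\,|z_k|^2+|k|^{-1}|\dot z_k|^2}{r(k)}\,dt. \tag{8}$$

Let $\varphi_B$ be the Fejér mean of $1_B$ of degree $N^3$ in each variable, and put

$$\lambda_{B,t}(z)=\operatorname{Re}\sum_k\hat\varphi_B(k)z_k(t).$$

We have $|z_k(t)|^2\le C\int_0^T(|k||z_k|^2+|k|^{-1}|\dot z_k|^2)$ and $\sum_k1/r(k)\le C\Lambda^d$. The Cauchy–Schwarz inequality gives

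$$\|\lambda_{B,t}\|\le C\Lambda^{d/2}. \tag{9}$$

To a conditional law of $X$ we attach the vector $z_k(t)=\mathbb Ee^{2\pi ik\cdot X(t)}$. We claim that under (7) the integrand of (8) is at most $C\Lambda^{d-1}/h_j$.

Let $A$ be a random variable with $|A|\le C$, and fix all components of $k$ except $k_l$. The numbers $\mathbb E(Ae^{2\pi ik\cdot X(t)})$ are then the Fourier coefficients of a function dominated by $C$ times the density of $X_l(t)$. By Parseval's identity the sum of their squared moduli is at most $C/h_j$. Use this for $A=1$ and for the components of $\dot X(t)$. The claim follows from

$$\frac{|k|}{r(k)}\le\sum_l\prod_{l'\ne l}\frac1{\max(1,|k_{l'}|)}.$$

*Fixing the nodes.* Take $N$ independent copies of $X$. We fix their nodes in rounds: first all nodes of level $0$, and then, for $j=1,\dots,J-1$, all even numbered nodes of level $j$ followed by all odd numbered ones.

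At a given time, each curve depends on at most one node of the current round. Hence the sum of the $N$ attached vectors changes in this round by $\sum_\alpha Z_\alpha$, where $Z_\alpha$ is the change caused by fixing the node $\alpha$ alone. The vector $Z_\alpha$ is a centred function of that node. It vanishes outside a time interval of length $C\tau_j$. By the claim,

$$\|Z_\alpha\|^2\le C\Lambda^{d-1}\tau_j/h_j\le C\Lambda^d/\eta.$$

Apply Lemma 1 to the functionals $\lambda_{B,t}$ with $B$ and $t$ on the grid of mesh $1/N$. By (9) the nodes can be chosen so that each functional changes by at most $C\Lambda^{d+1/2}\eta^{-1/2}$.

Let $\nu^{i,t}$ be the conditional law of the $i$–th point at time $t$ after all $2J-1$ rounds. For grid boxes and grid times we have shown

$$\Big|\sum_i\int\varphi_B\,d\nu^{i,t}-N\int\varphi_Bf_t\,dx\Big|\le C\Lambda^{d+3/2}\eta^{-1/2}. \tag{10}$$

The coordinate densities of $\nu^{i,t}$ and $f_t$ are at most $CN$. The Fejér mean of an arc has $L^1$–error $O(N^{-3}\log N)$. So we may replace $\varphi_B$ by $1_B$ in (10) at the cost $O(1)$.

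Finally set $\xi_J=0$ in each copy, which determines curves $x^i$. If $|t-t'|\le1/N$, the measure $\nu^{i,t'}$ is concentrated within the distance $C/N$ of $x^i(t)$. Remark 2 and $f\le\kappa$ now give the assertion for all boxes and all times. ■

## 4 Flows with Shear

**Definition 4** *A flow has shear if $v$ is continuously differentiable near some point $(x,t)$ at which $\partial v_l/\partial x_j\ne0$ for some $j\ne l$.*

**Theorem 5** *For every $\kappa$–bounded flow with shear there is $c>0$ such that*

$$D_N(\eta)\ge\frac cN\min\big\{\eta^{-1/2},\,N^{1/(2d+3)}\big\}\qquad(0\le\eta\le1).$$

The proof differentiates a functional of pairs of points. This device is related to Bony's interaction functional [6] and to velocity averaging [10] in kinetic theory.

**Proof**
After renumbering the coordinates there are a small cube $U$ and an interval $I$ such that $v_1$ is $C^1$ and $|\partial v_1/\partial x_2|\ge c$ on $U\times I$. Let $\phi(x,t)$ be the product of $d+1$ hat functions of height one with support $U\times I$. For fixed $t$, both $\phi$ and $\phi^2$ are mixtures of indicators of boxes with total weight at most one.

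Let $N$ curves of defect at most $\eta$ be given, and put

$$\Delta=N\sup_tD(f_t,\mu_N^t),\qquad\sigma=\max\{4\eta,\,N^{-2/(2d+3)}\}.$$

We must show $\Delta\ge c\sigma^{-1/2}$. Since $\Delta\ge1$, we may assume that $\sigma$ is small and that $\Delta\le\sigma^{-1/2}$.

Let $X$ be any random curve of defect at most $\eta$ and $\tilde X$ an independent copy. Write

$$y=X_1-\tilde X_1,\qquad w=v_1(X,t)-v_1(\tilde X,t),\qquad\phi=\phi(X,t),\qquad\tilde\phi=\phi(\tilde X,t).$$

We use the kernels

$$K_a(y)=\frac1a\Big(1-\frac{|y|}a\Big)_+,\qquad p(w)=\frac\sigma{\sigma^2+w^2},\qquad b(w)=\frac w{\sigma^2+w^2},$$

the first of them on $\mathbb T$, and the quantities

$$R(a)=\int_I\mathbb E\big(\phi\tilde\phi\,K_a(y)\big)dt,\qquad P(a)=\int_I\mathbb E\big(\phi\tilde\phi\,p(w)K_a(y)\big)dt.$$

Let $\bar P(a)\ge P(a)$ be defined like $P(a)$, with $1_U(X)1_U(\tilde X)$ in place of $\phi\tilde\phi$.

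**Lemma 3** *If $0<\ell\le L\le\sigma^2$, then*

$$|R(\ell)-R(L)-\sigma P(\ell)|\le\frac\sigma2P(\ell)+C\sigma\bar P(L).$$

**Proof**
The function $H(y)=\int_0^y(K_\ell-K_L)$ is periodic and satisfies $|H|\le LK_L$. The product $\phi\tilde\phi\,b(w)H(y)$ is Lipschitz in $t$ and vanishes at the ends of $I$. So the integral of its derivative is zero.

Since $|b|+|b'|\le Cp/\sigma$ on the range of $w$, the terms in which $\phi\tilde\phi\,b(w)$ is differentiated contribute at most $C(L/\sigma)\bar P(L)\le C\sigma\bar P(L)$ in expectation. In the remaining term we use $wb(w)=1-\sigma p(w)$ and

$$\dot y=w+\beta-\tilde\beta,\qquad \beta=\dot X_1-v_1(X,t),\qquad|\beta|\le\eta.$$

This gives

$$\Big|R(\ell)-R(L)-\sigma P(\ell)+\int_I\mathbb E\big(\phi\tilde\phi\,(\beta-\tilde\beta)\,b(w)(K_\ell-K_L)(y)\big)dt\Big|\le C\sigma\bar P(L). \tag{11}$$

Now $\hat K_a(k)=(\sin(\pi ka)/(\pi ka))^2\ge0$, and

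$$p(w)=\frac12\int_{\mathbb R}e^{-\sigma|\zeta|}e^{i\zeta w}d\zeta,\qquad b(w)=\frac1{2i}\int_{\mathbb R}\operatorname{sgn}(\zeta)\,e^{-\sigma|\zeta|}e^{i\zeta w}d\zeta.$$

Insert these formulas and the Fourier series of $K_a$. The expectations factorize by independence, and the Cauchy–Schwarz inequality in $(k,\zeta)$ yields

$$\big|\mathbb E(\phi\beta\,\tilde\phi\,bK_a)\big|\le\big(\mathbb E(\phi\beta\,\tilde\phi\tilde\beta\,pK_a)\big)^{1/2}\big(\mathbb E(\phi\tilde\phi\,pK_a)\big)^{1/2}\le\eta\,\mathbb E(\phi\tilde\phi\,pK_a).$$

The last step uses $pK_a\ge0$. The term with $\tilde\beta$ is treated in the same way. So the integral in (11) has modulus at most $2\eta(P(\ell)+P(L))$, and $2\eta\le\sigma/2$. ■

We apply the lemma to two random curves. The index $0$ refers to the curve of Theorem 1. The index $N$ refers to a curve drawn uniformly from $x^1,\dots,x^N$.

Put $\ell=\gamma/(N\sigma)$, with $\gamma\le1$ to be chosen. The constants below do not depend on $\gamma$. Since $N\ge\sigma^{-d-3/2}\ge\sigma^{-3}$, we have $\ell\le\sigma^2$. Let $L$ be an integer multiple of $\ell$ in $[\sigma^2/2,\sigma^2]$.

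For $a\le\sigma$, $t\in I$ and any $y_0,w_0$, the set

$$\{x\in U:\ |x_1-y_0|\le a,\ |v_1(x,t)-w_0|\le\sigma\}$$

is covered by $C\sigma^{2-d}$ boxes of volume $Ca\sigma^{d-1}$. Indeed, if $x_3,\dots,x_d$ are confined to intervals of length $\sigma$, then $x_2$ is confined to an interval of length $C\sigma$. The set therefore has $f_t$–mass at most $Ca\sigma$, and its $\mu_N^t$–mass is at most

$$Ca\sigma+C\sigma^{2-d}\Delta/N\le Ca\sigma+C\sigma^3.$$

Condition on $\tilde X$ and use $p(w)\le C\sigma^{-1}(1+n^2)^{-1}$ for $|w-n\sigma|\le\sigma$, $n\in\mathbb Z$. Summation over $n$ gives

$$\bar P_0(\ell)+\bar P_0(L)+\bar P_N(L)\le C. \tag{12}$$

On the other hand, keeping only the pairs in which both copies are the same curve,

$$P_N(\ell)\ge\frac1{N\sigma\ell}\int_I\int\phi^2\,d\mu_N^t\,dt\ge\frac c\gamma. \tag{13}$$

Here we used $f\ge1/\kappa$ and the fact that $\Delta/N\le\sigma^{d+1}$ is small.

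Let $\rho^t$ be the law of $X_1(t)$ weighted with $\phi$. Then

$$R(\ell)-R(L)=\int_IQ(\rho^t)\,dt,\qquad Q(\rho)=\sum_k\big(\hat K_\ell(k)-\hat K_L(k)\big)|\hat\rho(k)|^2.$$

Since $|\sin n\alpha|\le n|\sin\alpha|$ for positive integers $n$, we have $0\le\hat K_L\le\hat K_\ell$. So $Q$ is a nonnegative quadratic form. Lemma 3 and (12) give $\int_IQ(\rho_0^t)\,dt\le C\sigma$. Furthermore

$$Q(\rho_N^t-\rho_0^t)\le\frac1{\ell^2}\int_{\mathbb T}\big((\rho_N^t-\rho_0^t)([s,s+\ell))\big)^2ds\le\Big(\frac\Delta{N\ell}\Big)^2=\frac{\Delta^2\sigma^2}{\gamma^2}.$$

Combine these bounds by $Q(\rho_N^t)\le2Q(\rho_0^t)+2Q(\rho_N^t-\rho_0^t)$. Lemma 3, (12) and (13) then yield

$$\frac{c\sigma}{2\gamma}\le\frac\sigma2P_N(\ell)\le R_N(\ell)-R_N(L)+C\sigma\le C\sigma+\frac{C\Delta^2\sigma^2}{\gamma^2}.$$

For a sufficiently small constant $\gamma$ this implies $\Delta^2\ge c/\sigma$. ■

**Corollary 2** *Let $d\ge2$, and let $(f,v)$ be a fixed $\kappa$–bounded flow with $v\in C^1$ and $f_0$ Lipschitz.*

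1) *If the flow has no shear, then $D_N(0)\le C\log^{d-1/2}N/N$.*

2) *If it has shear, then $D_N(0)\ge cN^{-1+1/(2d+3)}$, and for $N^{-2/(2d+3)}\le\eta\le1$*

$$\frac c{N\sqrt\eta}\le D_N(\eta)\le\frac{C\log^{d+3/2}N}{N\sqrt\eta}.$$

**Proof**
Without shear, $v_l$ depends only on $(x_l,t)$. The flow then maps boxes to boxes and preserves the discrepancy, so we may start from the pointset of [1]. The second part follows from Theorems 4 and 5. ■

**Example 1** For the family (1), the second part gives the statements made in the introduction. The loss is not peculiar to the inversion principle. A $C^1$ flow without shear carries product densities to product densities, while (1) is a product only for $t=0$. Hence $D_N(0)\ge cN^{-6/7}$ for every $C^1$ field on $\mathbb T^2$ which transports this family.

## 5 An Example with Vacuum

On the line the inversion principle needs no lower bound on the density. In three or more dimensions Theorem 3 fails without one, even if the points may move in any direction.

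**Theorem 6** *For $d\ge3$ there is a flow on $\mathbb T^d\times[0,1]$ with $0\le f\le2$ and $|v|\le1$ with the following property. For every $N$ and $V\ge1$, any $N$ curves with Lipschitz constant at most $V$ satisfy*

$$\sup_tD(f_t,\mu_N^t)\ge\frac{c}{V}\,N^{-9/10}.$$

**Proof**
*A family of sets.* For a positive integer $k$ let $\mathcal E_k$ consist of the vectors $e=(n_b-\theta)_{b=1}^k$ with integers $n_b\ge0$, $\sum n_b\le k$, and $\theta\in k^{-5}\mathbb Z\cap[\frac1{64},\frac12]$. There are at most $4^kk^5$ such vectors, and each has Euclidean norm at least $\sqrt k/64$.

Write $e(S)=\sum_{b\in S}e_b$. For a uniformly random subset $S$ of $\{1,\dots,k\}$, the Paley–Zygmund inequality and symmetry show that $|e(S)|\ge\|e\|_2/4$ with probability at least $3/32$. By Hoeffding's inequality and a union bound there are sets $S_1,\dots,S_{C_0k}$, with an absolute integer $C_0$, such that

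$$\frac1{C_0k}\sum_j|e(S_j)|\ge c\sqrt k\qquad\text{for all }e\in\mathcal E_k. \tag{14}$$

*The flow.* For each sufficiently large power of two $k$ put $h=k^{-3}$. Reserve an interval $[\alpha_k-h,\alpha_k+3h)$ for the coordinate $x_1$. We take these intervals disjoint and of total length at most $1/2$. Each one defines four consecutive slabs of width $h$: a gap, $Z^-$, $Z^+$, and a second gap. Initially $f=1$ on $Z^-$ and $f=0$ on the other three slabs. Outside the reserved slabs, $v=0$ and $f$ is the constant in $[1,2]$ which makes the total mass one.

Divide the range of $x_2$ into $k$ equal *rows* and that of $x_3$ into $k$ equal *columns*. For $j=1,\dots,C_0k$ in turn, the mass in $Z^-$ belonging to the columns in $S_j$ moves with unit speed into $Z^+$ and back again. This ends at the time $T_k=2C_0kh\le1$. The gaps never contain mass.

*The estimate.* Let $\Delta=N\sup_tD(f_t,\mu_N^t)\ge1$. We may assume that $N$ is large. Choose $k$ with $\theta=Nk^{-5}\in(\frac1{64},\frac12]$. It suffices to show $V\Delta\ge c\sqrt k$, and we may assume $\Delta\le k/2$.

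Let $n_{ab}$ be the initial number of points in $Z=Z^-\cup Z^+$ which lie in row $a$ and column $b$. The corresponding mass is $\theta/N$. Each row sum is at most $\theta k+\Delta\le k$. By (14) there is therefore an index $j$ with

$$\sum_a\Big|\sum_{b\in S_j}(n_{ab}-\theta)\Big|\ge ck^{3/2}. \tag{15}$$

Let $n'_{ab}$ be the same counts at the time $t'=(2j-1)h$, when the columns in $S_j$ are fully displaced.

At that time row $a$ of $Z^+$ contains $\theta|S_j|$ points, up to an error $\Delta$. This count differs from $\sum_{b\in S_j}n'_{ab}$ only through points in the columns $b\notin S_j$ of $Z^+$ or the columns $b\in S_j$ of $Z^-$. These are $k$ boxes of mass zero. Hence

$$\sum_a\Big|\sum_{b\in S_j}(n'_{ab}-\theta)\Big|\le2k\Delta. \tag{16}$$

A point which contributes to the difference of $(n_{ab})$ and $(n'_{ab})$ is of one of three kinds.

1) It lies in a gap at time $0$ or $t'$. There are at most $4\Delta$ such points.

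2) It crosses a gap, which takes a time at least $h/V$. The two gaps never hold more than $2\Delta$ points, so there are at most $2\Delta T_kV/h\le CkV\Delta$ such points.

3) It starts in $Z$ and changes its row or column. Then it starts within $VT_k$ of one of the $2k$ dividing hyperplanes. Since $NhT_k\le C_0$, there are at most $2k(2NhVT_k+\Delta)\le CkV\Delta$ such points.

Thus $\sum_{a,b}|n_{ab}-n'_{ab}|\le CkV\Delta$. Together with (15) and (16) this gives $ck^{3/2}\le CkV\Delta$. ■

**Remark 4** The constructions of Section 3 assume that $f$ and $v$ are known, and they do not cover densities on unbounded domains. We leave open whether the factor $1/\eta$ in Theorem 3 can be replaced by $1/\sqrt\eta$ for merely bounded fields, and whether a lower bound on $f$ is needed in the plane. The powers of the logarithm and the exponents $1/(2d+3)$ and $9/10$ are not claimed to be optimal.
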